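\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}

\title{The minimal width of deep ReCU networks\\ in Sobolev time-space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How narrow can a deep network be if it has to approximate every smooth function on $(0,1)\times(0,1)^d$ in the Sobolev time-space $W^{n,p}_{k,q}$? For the Rectified Cubic Unit (ReCU) we show that the answer is $d+1$ or $d+2$, and that the choice is governed by an embedding theorem in \emph{half} the space dimension. For even $d$, width $d+2$ is needed if and only if $W^{n,p}_{k,q}$ over $(0,1)\times(0,1)^{d/2}$ embeds into $L^\infty$. Below this threshold, any number of time derivatives can be approximated with no more neurons per layer than there are inputs. Together with our results for odd $d$, this gives the minimal width for every choice of exponents in all space dimensions but at most one.
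\end{abstract}

\section{Introduction}

Neural networks are a common ansatz for time dependent partial differential equations, and their error is naturally measured in norms that treat time and space differently. Abdeljawad and Grohs \cite{AG} proved approximation rates for ReCU networks in the Sobolev time-space $W^{n,p}_{k,q}=W^{k,q}(I,W^{n,p}(\Omega))$ with $n,k\in\{0,1\}$; related rates can be found in \cite{AD,Si,YF}. Their networks have bounded depth, and the width grows with the accuracy. We ask the opposite question. If the depth is free, how many neurons per layer are needed, and how does this number depend on regularity and integrability in time and in space?

For scalar functions of $D\ge2$ variables on a cube and the usual monotone activations, the minimal width is $D$ in $L^p$, $p<\infty$ \cite{Cai,KMP,SKHP}, and $D+1$ in the uniform norm \cite{HS,Hw1,Jo}. Hwang \cite{Hw2} treats $W^{1,\infty}$. These works do not decide between $D$ and $D+1$ for norms that contain derivatives without controlling the supremum. In our setting $D=d+1$, and one might expect the additional neuron to be needed exactly when $W^{n,p}_{k,q}$ embeds into $L^\infty$. Our main result, Theorem \ref{thm:main}, shows that it is needed much earlier. If $d$ is even, or $d=1$, or $nk=0$, then
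\[
\text{minimal width}=
\begin{cases}
d+2&\text{if }W^{n,p}_{k,q}\big(I,(0,1)^{\lceil d/2\rceil}\big)\subset L^\infty,\\
d+1&\text{otherwise.}
\end{cases}
\]
All endpoint exponents are included. For odd $d\ge3$ and $n,k\ge1$ we prove the first line as it stands, but the second only when the embedding fails in dimension $\lfloor d/2\rfloor$. For given exponents this leaves at most one value of $d$ undecided. For example, in $H^k(I,H^1(\Omega))$ with any $k\ge1$, the minimal width is $d+2$ for $d\le2$ and $d+1$ for $d\ge4$, while $d=3$ remains open. In the energy norm $C(\bar I,H^1)\cap C^1(\bar I,L^2)$ of the wave equation it is $d+2$ for $d\le2$ and $d+1$ for all $d\ge3$. We give no bounds on the depth.

As in \cite{Hw1,Hw2}, we regard a network of width $D$ as a component of an embedding into $\R^D$. Such a function cannot separate two linked spheres; for topological obstructions of this kind see \cite{Ol,RL}. That linked spheres produce a Sobolev threshold at half the dimension is an idea of Hencl and Mal\'y \cite{HM}, who used it for Jacobians of homeomorphisms.

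The main work lies in the converse. We construct a component of an embedding that agrees with the target away from a set of codimension $\lfloor d/2\rfloor$ \emph{which does not move in time}. This is why time derivatives cost nothing. The construction borrows from Thurston's jiggling \cite{Th} and Moser's path method \cite{Mo}, and is close in spirit to the compression theorem \cite{RS}. A second construction, based on Cerf theory \cite{Ce}, reaches codimension $\lceil d/2\rceil$ with a moving set. It settles the case $k=0$ and the energy norms.

\subsection{Outline}
Section \ref{sec:norms} introduces the norms and the cut-off functions, with proofs in Appendix \ref{app}. Section \ref{sec:nets} relates narrow networks to embeddings. Section \ref{sec:main} contains the lower bound and the two constructions, and ends with Theorem \ref{thm:main}.

\subsection{Notations}
We write $I=(0,1)$, $\Omega=(0,1)^d$, $Q=I\times\Omega$, $z=(t,x)$, and
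\[
D=d+1,\qquad \kappa=\lceil d/2\rceil,\qquad \nu=\lfloor d/2\rfloor .
\]
For a function $u(t,x)$ we put $u_t=u(t,\cdot)$, and $\nabla$ is the gradient in space. Smooth means $C^\infty$, and embeddings are smooth. By $\varphi_\delta$ we denote the standard radially nonincreasing mollifier supported in the ball of radius $\delta$. The constant $C$ may change from line to line.

\section{Sobolev time-space norms and negligible sets}\label{sec:norms}

\begin{definition}[Time-space norms]
For $n,k\in\mathbb N_0$ and $1\le p,q\le\infty$ let
\[
\|u\|_{W^{n,p}_{k,q}}=\sum_{j\le k}\|\partial_t^ju\|_{L^q(I,W^{n,p}(\Omega))},\qquad
\|u\|_{E^{n,p}}=\max_{|\gamma|\le n}\|\partial_z^\gamma u\|_{L^\infty(I,L^p(\Omega))}.
\]
We call the second one an energy norm.
\end{definition}

\begin{definition}
Let $j\ge1$. The pair $(n,p)$ is \emph{$j$-small} if $p<\infty$ and either $np<j$, or $np=j$ and $p>1$.
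\end{definition}

By Sobolev's theorem, $(n,p)$ is $j$-small exactly when $W^{n,p}((0,1)^j)\not\subset L^\infty$. Hence $W^{n,p}_{k,q}(I,(0,1)^j)\subset L^\infty$ is equivalent to the condition
\begin{equation}\tag{$B_j$}
(k\ge1\text{ or }q=\infty)\quad\text{and}\quad (n,p)\text{ is not $j$-small}.
\end{equation}
If $(n,p)$ is $j$-small and $n\ge1$, then $j\ge2$.

\begin{definition}[Logarithmic cut-offs]
Let $S\subset\R^c$ be closed. Let $\zeta_i$ be the convolution of $\varphi_{2^{-i-2}}$ with the indicator function of $\{\dist(\cdot,S)\le3\cdot2^{-i-2}\}$. The \emph{cut-offs of $S$} are
\[
\chi_N=\frac1{T_N}\sum_{i=N}^{N^2}\frac{\zeta_i}{i},\qquad T_N=\sum_{i=N}^{N^2}\frac1i .
\]
\end{definition}

They are smooth, take values in $[0,1]$, equal $1$ within distance $2^{-N^2-1}$ of $S$, and vanish beyond distance $2^{-N}$. For $S=\{0\}$ they are radial and nonincreasing.

\begin{lemma}\label{lem:cut}
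Let $(n,p)$ be $j$-small with $n\ge1$. Let $O\subset\R^D$ be open, $L\subset O$ compact, and $y:O\to\R^c$ smooth. Suppose that
\[
\mu(r)=\sup_t\big|\{x:(t,x)\in L,\ \dist(y(t,x),S)\le r\}\big|
\]
satisfies, for small $r$,
\begin{equation}\label{eq:mu}
\mu(r)\le Cr^j\ \text{ if }j\ge3,\qquad \mu(r)\le Cr^2\log(1/r)\ \text{ if }j=2 .
\end{equation}
Let $\Xi\in C^\infty(\bar Q\times[0,1])$ be such that $\Xi(z,\cdot)$ is constant for $z\notin L$. Then
\[
\Xi\big(z,\chi_N(y(z))\big)\to\Xi(z,0)\quad\text{in }E^{n,p}.
\]
If $y$ does not depend on $t$, the convergence holds in $W^{n,p}_{k,\infty}$ for every $k$.
\end{lemma}

\begin{lemma}\label{lem:tube}
Let $\kappa\ge2$, let $(\xi,y):O\to\R^{D-c}\times\R^c$ be a chart, and let $S=\{0\}$. Suppose that $c>\kappa$, or that $c=\kappa$ and $t$ restricts to a Morse function on $\{y=0\}$. Then \eqref{eq:mu} holds with $j=\kappa$ for every compact $L\subset O$.
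\end{lemma}

Both lemmas are proved in Appendix \ref{app}.

\section{Neural networks of bounded width}\label{sec:nets}

\begin{definition}
Let $\rho_3(a)=\max(0,a)^3$ act componentwise. A \emph{network of width $w$} is a map $A_L\circ\rho_3\circ A_{L-1}\circ\dots\circ\rho_3\circ A_1$, where $L$ is arbitrary, the $A_l$ are affine, and every hidden layer has dimension at most $w$. For a norm $X$ from Section \ref{sec:norms}, let $w_{\min}(X)$ be the least $w$ such that every $u\in C^\infty(\bar Q)$ is a limit in $X$ of networks of width $w$.
\end{definition}

For $X=W^{n,p}_{k,q}$ with $p,q<\infty$, this is the same as density in the whole space.

Results like the next one are known in the uniform norm and in $W^{1,\infty}$ \cite{Hw1,Hw2}. We need all derivatives and include a proof, which uses the Lie algebra method of Anders\'en and Lempert \cite{AL}.

\begin{lemma}\label{lem:emb}
Let $m\ge2$ and let $F$ embed a neighbourhood of a closed cube of $\R^m$ into $\R^m$. Then $F$ is a $C^\infty$ limit on that cube of networks of width $m$.
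\end{lemma}

\begin{proof}
For a closed ball $B$ let $\mathcal R(B)$ consist of the networks $\R^m\to\R^m$ of width $m$ in which all arguments of $\rho_3$ are positive on $B$. They are polynomial on $B$. Let $\mathcal G$ consist of the smooth maps that lie in the $C^\infty(B)$ closure of $\mathcal R(B)$ for every $B$. It contains the affine maps and is closed under composition and under $C^\infty_{\rm loc}$ limits. Let $\mathcal V$ consist of the smooth vector fields $V$ with
\[
\dist_{C^r(B)}\big(\id+sV,\mathcal R(B)\big)=o(s)\quad(s\to0)\qquad\text{for all $r$ and $B$.}
\]
By composing networks one sees that $\mathcal V$ is a linear space, invariant under every diffeomorphism $S$ with $S,S^{-1}\in\mathcal G$. It is closed in $C^\infty_{\rm loc}$ and contains the affine fields.

\textbf{Step 1 (All fields lie in $\mathcal V$).}
For $0<|s|<1/|a|$ we have
\begin{equation}\label{eq:cs}
c_s(a):=\frac{\rho_3(1+sa)-1}{3s}=a+sa^2+\tfrac13s^2a^3 .
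\end{equation}
Applying $c_s$ to $z_1$ and $c_{s^2}$ to the other coordinates gives $z_1^2\partial_1\in\mathcal V$. Next, in the linear coordinates $(z_1,z_1+sz_2,z_3,\dots)$ apply $c_{bs}$ to the second coordinate and $c_{s^2}$ to the others. As $s\to0$ this converges to the shear $z\mapsto z+bz_1^2e_2$, which therefore lies in $\mathcal G$. Differentiating its action on $\mathcal V$ in $b$ gives $[z_1^2\partial_2,\mathcal V]\subset\mathcal V$.

Suppose that $z_1^j\partial_1\in\mathcal V$ with $j\ge2$. By linear invariance, $\mathcal V$ contains $(a\cdot z)^jv$ whenever $a\cdot v\ne0$. These fields span all homogeneous fields of degree $j$. Hence $\mathcal V$ contains
\[
\big[z_1^2\partial_2,\ z_1^{j-1}z_2\partial_1+z_1^{j-2}z_2^2\partial_2\big]=z_1^{j+1}\partial_1 .
\]
So $\mathcal V$ contains all polynomial fields, and therefore all smooth fields.

\textbf{Step 2 (Flows).}
Let $V$ have compact support. Choose $\Psi_N\in\mathcal R(B')$ with $\Psi_N=\id+V/N+o(1/N)$ in $C^r(B')$, where the interior of $B'$ contains $B$ and the support of $V$. The $r$-jets of the iterates of $\Psi_N$ follow Euler's scheme for the $r$-jets of the flow of $V$, with local error $o(1/N)$. Thus the $N$-th iterate converges in $C^r(B)$ to the time-one map, which lies in $\mathcal G$. Freezing time on short intervals extends this to time dependent fields.

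After affine changes we may assume that the cube contains $0$, that $F(0)=0$ and that $F'(0)=\id$. Then $F(sz)/s$ is an isotopy from $\id$ to $F$. By the isotopy extension theorem, $F$ agrees on the cube with the time-one map of a compactly supported field.
\end{proof}

\begin{definition}
A function on $\bar Q$ is \emph{narrow} if it equals $f(F_1,\dots,F_d)$, where $f\in C^\infty(\R^d)$ and $(F_1,\dots,F_D)$ embeds a neighbourhood of $\bar Q$ into $\R^D$.
\end{definition}

\begin{lemma}\label{lem:basic}
Every narrow function is a $C^\infty(\bar Q)$ limit of networks of width $d+1$. Moreover, $d+1\le w_{\min}(X)\le d+2$ for each of our norms $X$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:emb} to $(F_1,\dots,F_d,f(F_1,\dots,F_d)+\epsilon F_D)$ and let $\epsilon\to0$. For the upper bound apply it to $(z,s)\mapsto(z,s+u(z))$ and put $s=0$.

A network $g$ of width $d$ is constant in some unit direction $v$. For a fixed $0\ne u\in C_c^\infty(Q)$ this gives
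\[
\|\partial_vu\|_{L^2}^2=\int_Q(g-u)\,\partial_v^2u\le C\|g-u\|_{X},
\]
and the left side has a positive minimum over $v$.
\end{proof}

To describe the obstruction, write points of $\R^D$ as $(a,b)\in\R^{\kappa+1}\times\R^\nu$ and set
\begin{equation}\label{eq:AB}
A=\{(a,0):|a|_\infty=1\},\qquad B=\{((1+s)e_1,b):|(s,b)|_\infty=1\}.
\end{equation}
These two spheres lie in $[-2,2]^D$, at distance at least $1$ in the maximum norm. Each of their points has at least $D-\kappa$ integer coordinates.

\begin{lemma}\label{lem:link}
Let $H$ be a homeomorphism of $\R^D$. No network $g$ of width $D$ satisfies $g\circ H<\frac12$ on $A$ and $g\circ H>\frac12$ on $B$.
\end{lemma}

\begin{proof}
Pad all layers to dimension $D$, perturb the matrices so that they become invertible, and replace $\rho_3$ by $\rho_3+\epsilon\,\id$. The strict inequalities survive. We obtain a homeomorphism $F$ of $\R^D$ with $F_1<\frac12$ on $A$ and $F_1>\frac12$ on $B$. So $B$ contracts within $\{F_1>\frac12\}\subset\R^D\setminus A$. But $(a,b)\mapsto(|a|_\infty-1,b)$ maps $\R^D\setminus A$ into $\R^{\nu+1}\setminus\{0\}$, and maps $B$ homeomorphically onto the boundary of $[-1,1]^{\nu+1}$. That boundary does not contract in $\R^{\nu+1}\setminus\{0\}$.
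\end{proof}

\section{Approximation with narrow ReCU networks}\label{sec:main}

\subsection{The lower bound and two elementary cases}

A function that is small in $W^{n,p}_{0,\infty}$ may be large on a thin set that moves quickly and meets every translate of $A\cup B$. We therefore let the translation depend on time.

\begin{lemma}\label{lem:lower}
If $(B_\kappa)$ holds, then $w_{\min}(W^{n,p}_{k,q})=d+2$.
\end{lemma}

\begin{proof}
The norm dominates that of $W^{n,p}_{0,\infty}$, so it suffices to treat the latter. Rescale $Q$ to $(-3,3)^D$. Choose a smooth $u$ that equals $0$ within distance $\frac14$ of $A$ and $1$ within distance $\frac14$ of $B$, in the maximum norm. Suppose that networks $g$ of width $D$ come arbitrarily close to $u$.

Let $S_j$ be the set of $x\in\R^d$ with at least $d-j$ coordinates in $\{-2,\dots,2\}$. Give $V=[0,\frac14]^d$ the uniform probability measure, and define the continuous functions
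\[
m_j(t,v)=\max\big\{|g-u|(t,x):x\in(S_j+v)\cap[-3,3]^d\big\},\qquad |t|\le2,\ v\in V .
\]
Sobolev's inequality on $\kappa$-dimensional planes and Fubini's theorem give
\[
\int_Vm_\kappa(t,v)\,dv\le C\|g-u\|_{W^{n,p}_{0,\infty}}
\]
for almost every $t$, and by continuity for every $t$. Fix $g$ such that $\{v:m_\kappa(t,v)\ge\frac12\}$ has measure less than $1/(4d)$ for every $t$.

\textbf{Step 1 (A large component).}
Put $G_t=\{v:m_{\kappa-1}(t,v)<\frac12\}$. If $v$ and $\tilde v$ differ in one coordinate, then $S_{\kappa-1}+\tilde v\subset S_\kappa+v$. Join two independent random points of $V$ by changing one coordinate at a time. Each of the $d$ segments starts at a uniformly distributed point, so the whole path lies in $G_t$ with probability greater than $\frac34$. Hence $G_t$ has a component $G_t^*$ of measure greater than $\frac34$.

\textbf{Step 2 (A continuous translation).}
The set $\{(t,v):v\in G_t^*\}$ is open in $[-2,2]\times V$. Indeed, each $v\in G_t^*$ has a compact connected neighbourhood in $G_t^*$ of measure greater than $\frac12$. For $t'$ near $t$ this neighbourhood lies in $G_{t'}$, and hence in $G_{t'}^*$.

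At integer times choose $v(t)\in G_t^*$ with $m_\kappa(t,v(t))<\frac12$. By compactness, this choice extends to a piecewise constant function with $v(t)\in G_t^*$, whose one-sided limits also lie in $G_t^*$. Each jump can be bridged by a path in $G_t^*$, and by openness the path can be traversed during a short time interval. So we may take $v$ continuous, with the same values at the integers. Extend it continuously to $\R$.

Let $H(t,x)=(t,x+v(t))$. If $(t,x)\in A\cup B$, then either $x\in S_{\kappa-1}$, or $t$ is an integer and $x\in S_\kappa$. Thus $|g-u|<\frac12$ on $H(A\cup B)$, contradicting Lemma \ref{lem:link}.
\end{proof}

If one group of variables carries only a Lebesgue norm with finite exponent, it can be encoded in the other group, in the manner of \cite{PYLS}.

\begin{lemma}\label{lem:easy}
If $n=0$ and $p<\infty$, or if $k=0$ and $q<\infty$, then $w_{\min}(W^{n,p}_{k,q})=d+1$.
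\end{lemma}

\begin{proof}
In the first case divide $\Omega$ into small cubes $\Omega_i$ with centres $x_i$. Choose $f\in C_c^\infty(\R)$ with $f(t+2i)=u(t,x_i)$ for $t\in I$. Then choose a smooth $a$ that equals $2i$ on $\Omega_i$ outside a set of small measure. The function $f(t+a(x))$ is narrow. Its time derivatives are bounded independently of $a$, so it approximates $u$.

In the second case divide $I$ instead, and use $f(x+a(t)e_1)$ with $f\in C_c^\infty(\R^d)$ and $f(x+2ie_1)=u(t_i,x)$ for $x\in\Omega$.
\end{proof}

\subsection{Approximation of all time derivatives}

In this subsection $n\ge1$ and $(n,p)$ is $\nu$-small. Hence $2\le\nu\le d-2$.

\begin{lemma}\label{lem:prep}
Every smooth function on $\bar Q$ is a limit in $W^{n,p}_{k,\infty}$ of functions $u\in C^\infty((-\infty,2]\times\R^d)$ with the following properties:
\begin{enumerate}[(i)]
\item $\nabla u\ne0$ on $(-\infty,2]\times\bar\Omega$;
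\item there is an affine function $\ell$ on $\R^d$ such that $u(t,x)=\ell(x)$ if $t\le-1$ or $|x|$ is large.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the given function $u$ to $\R^D$ so that $u=x_1$ for $x_1\ge2$. By Sard's theorem, after subtracting a small linear function of $x$, the set $\{\nabla u=0\}$ is a smooth curve in $\{x_1<2\}$. Let $\Gamma$ be the projection to $x'=(x_2,\dots,x_d)$ of its part in $[0,1]\times[0,4]\times[0,1]^{d-1}$. The $r$-neighbourhood of $\Gamma$ has measure $O(r^{d-2})$. With the cut-offs of $\Gamma$, Lemma \ref{lem:cut} gives
\[
u\big(t,x_1+3\chi_N(x'),x'\big)\to u .
\]
These functions have no spatial critical point in $\bar Q$, because at such a point $x'\in\Gamma$, and then $x_1+3\chi_N(x')\ge3$.

So we may assume that $\nabla u\ne0$ on $[-\epsilon,1+\epsilon]\times\bar\Omega$. Choose smooth functions $\tau(t)\in[-\epsilon,1+\epsilon]$ and $s(t)\in[0,1]$ that vanish for $t\le-1$ and satisfy $\tau=t$, $s=1$ on $I$. Replace $u$ by
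\[
u(\tau,0)+\int_0^1x\cdot\nabla u(\tau,\lambda sx)\,d\lambda .
\]
This function equals $u$ on $Q$, has gradient $\nabla u(\tau,sx)$, and is a fixed affine function $\ell$ for $t\le-1$. Finally, glue it to $\ell$ outside a neighbourhood of $\bar\Omega$.
\end{proof}

Fix such a $u$, and put $e=\nabla\ell$, $J=[-2,2]$ and $R=5\sqrt d$. For $h>0$ let
\[
\mathcal A=\{\alpha\in\mathbb Z^d:\dist(h\alpha,\Omega)\le Rh\}.
\]
We now perturb the lattice $h\mathbb Z^d$. Given points $a_\alpha$, called \emph{sites}, and $\sigma\subset\mathcal A$, we write $E_\sigma$ for the span of the differences $a_\alpha-a_\beta$ with $\alpha,\beta\in\sigma$.

\begin{lemma}\label{lem:sites}
There is $c>0$ such that for every small $h$ there are sites $a_\alpha$, $\alpha\in\mathbb Z^d$, with $|a_\alpha-h\alpha|\le h/4$ and the following properties for $\sigma\subset\mathcal A$:
\begin{enumerate}[(i)]
\item if $\#\sigma\le2\nu$, the sites of $\sigma$ are affinely independent and $e\notin E_\sigma$;
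\item if $\#\sigma\le2\nu-1$ and $\operatorname{diam}\sigma\le2R$, then $\dist(\nabla u_t(h\alpha),E_\sigma)\ge c$ for all $t\in J$ and $\alpha\in\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the sites independently and uniformly in their balls. Since $2\nu\le d$, property (i) holds almost surely.

In (ii), the law of $E_\sigma$ depends only on $\sigma$ up to translation, and not on $h$. So only finitely many laws occur. Each is absolutely continuous on a Grassmannian of subspaces of dimension at most $d-2$.

Let $x$ lie in a fixed compact neighbourhood of $\bar\Omega$ on which $\nabla u\ne0$. The subspaces that contain a given nonzero vector have codimension at least two in the Grassmannian. Hence $E_\sigma$ almost surely misses the compact curve $\{\nabla u_t(x):t\in J\}$. Its distance to that curve is Lipschitz in $x$, uniformly in $E_\sigma$. By compactness, the probability that this distance is less than $c$ tends to zero with $c$, uniformly in $x$.

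The event that (ii) fails for $\sigma$ depends only on the sites of $\sigma$, and $\sigma$ meets at most $C(d)$ of the other sets in (ii). If $c$ is small, independently of $h$, the Lov\'asz local lemma \cite[Chapter 5]{AS} shows that with positive probability none of these events occurs.
\end{proof}

Let $K$ be the union of the simplices $\operatorname{conv}\{a_\alpha:\alpha\in\sigma\}$ with $\sigma\subset\mathcal A$, $\#\sigma\le\nu$ and $\operatorname{diam}\sigma\le R$. Put $\Delta(y)=\dist(y,K)$. We call a vector \emph{admissible at $(t,y)$} if it equals $\nabla u_t(x)$ for some $x$ with $|x-y|\le Rh$.

\begin{lemma}\label{lem:v}
For small $h$ there are $c'>0$ and $v\in C^\infty((-\infty,2]\times\R^d)$ such that:
\begin{enumerate}[(i)]
\item $v_t=0$ on a neighbourhood of $K$ that does not depend on $t$;
\item at every $(t,y)$, either $|\nabla v|\ge c'$, or else $\Delta(y)\le h$ and $\xi\cdot\nabla v\ge0$ for all admissible $\xi$;
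\item $\partial_tv=0$ for large $|y|$; for $t\le-\frac32$ we have $\partial_tv=0$ and $e\cdot\nabla v\ge0$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (Local solutions).}
Let $\xi_0$ be a unit vector. Suppose that every secant of a set $S$ lies in a subspace at distance at least $\gamma$ from $\xi_0$. Then $S$ is a graph over a subset of $\xi_0^\perp$ with Lipschitz constant $\sqrt{1-\gamma^2}/\gamma$. Extend the graph with the same constant, and let $W$ be the signed height above it. Then
\[
W|_S=0,\qquad \xi_0\cdot\nabla W=1,\qquad |\nabla W|\le1/\gamma\quad\text{a.e.\ in }\R^d.
\]
By Lemma \ref{lem:sites}(i) this applies to $S=K$ and $\xi_0=e/|e|$, with some $\gamma>0$. Call the resulting function $W_0$. It satisfies $e\cdot\nabla W_0=|e|\ge c$.

Now let $(t_0,y_0)\in J\times K$, and let $S$ be the union of the simplices that contain $y_0$. Any two of them share a vertex, by Lemma \ref{lem:sites}(i). So every secant of $S$ lies in a space $E_\sigma$ as in Lemma \ref{lem:sites}(ii). For small $h$, this space has distance at least $c/2$ from $\nabla u_{t_0}(y_0)$. Take $\xi_0$ in the direction of this gradient; then $\gamma$ does not depend on $h$. A vector $\xi$ that is admissible within distance $h$ of $(t_0,y_0)$ differs from $\nabla u_{t_0}(y_0)$ by $O(h)$. Hence, for small $h$,
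\[
\xi\cdot\nabla W\ge c/2-Ch/\gamma\ge c/4\quad\text{a.e.\ in }\R^d.
\]
Also $|W|\le\Delta/\gamma$ near $y_0$. From now on $h$ is fixed, and constants may depend on it.

\textbf{Step 2 (Gluing near $K$).}
Choose finitely many of these local functions $W_i$, $i\ge1$, and a partition of unity $(\beta_i)$ near $J\times K$, such that the last two estimates hold for $W_i$ on the support of $\beta_i$. Let $\beta_0(t)\in[0,1]$ be smooth, equal to $1$ for $t\le-\frac32$ and to $0$ for $t\ge-1$. On its support, $e$ is the only admissible vector. Put
\[
V=\beta_0\,(W_0*\varphi_\epsilon)+(1-\beta_0)\sum_{i\ge1}\beta_i\,(W_i*\varphi_\epsilon).
\]
There are $C_1$ and $r_0\in(0,h)$, independent of $\epsilon\le r_0$, such that on $\{\Delta\le r_0\}$
\begin{equation}\label{eq:V}
|V|+|\partial_tV|\le C_1(\Delta+\epsilon),\qquad
\xi\cdot\nabla V\ge\frac c4-C_1(\Delta+\epsilon)\ge\frac c8
\end{equation}
for all admissible $\xi$.

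\textbf{Step 3 (Extension without critical points).}
Multiply the field $-\partial_tV\,\nabla V/|\nabla V|^2$ by a cut-off function that equals $1$ on $\{\Delta\le r_0/2\}$ and is supported in $\{\Delta<r_0\}$. Let $\Phi_t$ be its flow, with $\Phi_{-2}=\id$, and put $U_t=V_{-2}\circ\Phi_t^{-1}$. We have $e\cdot\nabla V_{-2}=|e|$ everywhere, and the flow has compact support. So $|\nabla U|$ has a positive lower bound on $(-\infty,2]\times\R^d$.

By \eqref{eq:V}, the field is $O(\Delta+\epsilon)$, uniformly in $\epsilon$. Gronwall's inequality yields $r_1>0$ such that, for all $\epsilon\le r_1$, a trajectory that meets $\{\Delta\le r_1\}$ stays in $\{\Delta\le r_0/2\}$. Along such a trajectory $V$ is constant. Thus $U=V$ on $\{\Delta\le r_1\}$.

\textbf{Step 4 (Flattening).}
Fix a smooth $b(y)$ that equals $1$ on $\{\Delta\le r_1/4\}$ and $-1$ on $\{\Delta\ge r_1/2\}$. Put $\lambda=2C_1\epsilon$. Now fix $\epsilon\le r_1/4$ so small that $\lambda\|\nabla u\|_\infty\|\nabla b\|_\infty\le c/8$. Let $\psi$ be smooth and convex, zero on $(-\infty,0]$ and positive elsewhere. Define
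\[
v=\psi(U-\lambda b)-\psi(-U-\lambda b).
\]
On $\{\Delta\le\epsilon\}$ we have $|U|\le\lambda$ and $b=1$, which gives (i). Next,
\[
\nabla v=\psi'(U-\lambda b)\,\nabla(U-\lambda b)+\psi'(-U-\lambda b)\,\nabla(U+\lambda b).
\]
On $\{\Delta<r_1\}$, \eqref{eq:V} gives $\xi\cdot\nabla v\ge0$ for admissible $\xi$. On $\{\Delta>r_1/2\}$ we have $|\nabla v|\ge\psi'(\lambda)|\nabla U|$. This proves (ii). Finally, $U_t=V_{-2}$ if $t\le-\frac32$ or $|y|$ is large, and (iii) follows.
\end{proof}

Let $\Sigma$ be the set of points that are equidistant from $\nu+1$ sites with indices in $\mathcal A$. By Lemma \ref{lem:sites}(i), it is a finite union of affine subspaces of codimension $\nu$. Away from $\Sigma$ we can represent $u$ exactly.

\begin{lemma}\label{lem:exact}
For every $r>0$ there is a component $g$ of an embedding of $(-\infty,2)\times\R^d$ into $\R^D$ such that $g(t,x)=u(t,x)$ whenever $t\le-3$, and also whenever $x\in\bar\Omega$ and $\dist(x,\Sigma)\ge r$.
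\end{lemma}

\begin{proof}
\textbf{Step 1 (A monotone compression towards $K$).}
Let $Z(x)$ be a site nearest to $x$. Then $|Z(x)-x|\le\sqrt d\,h$ and $(Z(x)-Z(x'))\cdot(x-x')\ge0$. For $\delta\le h$ and $0<\eta<1$ put
\[
Z_\delta=Z*\varphi_\delta,\qquad \theta=(1-\eta)Z_\delta+\eta\,\id .
\]
Then
\begin{equation}\label{eq:theta}
\xi\cdot\theta'(x)\xi\ge\eta|\xi|^2,\qquad|\theta(x)-x|\le Rh,\qquad|\theta-Z_\delta|\le\eta Rh .
\end{equation}
In particular, $\theta$ is a diffeomorphism of $\R^d$.

Let $x\in\bar\Omega$. The point $Z_\delta(x)$ is an average of the sites $Z(x')$ with $|x'-x|\le\delta$. Their indices form a subset of $\mathcal A$ of diameter at most $R$. If there are at most $\nu$ of them, then $Z_\delta(x)\in K$. Otherwise there are $\nu+1$ sites whose squared distances to $x$ differ by $O(\delta)$. These differences are $\nu$ affine functions of $x$ with independent gradients, so $\dist(x,\Sigma)\le C\delta$. By Lemma \ref{lem:v}(i), we can therefore fix $\delta$ and $\eta$ such that $v_t(\theta(x))=0$ whenever $x\in\bar\Omega$ and $\dist(x,\Sigma)\ge r$.

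Let $\Lambda>\|\nabla u\|_\infty/(\eta c')$. Let $\beta(t)\in[0,1]$ be smooth, zero for $t\le-3$ and one for $t\ge-2$. The function
\[
g_t=u_t+\Lambda\,\beta(t)\,v_t\circ\theta
\]
agrees with $u$ where required.

\textbf{Step 2 (No critical points).}
Let $t\ge-2$ and $\omega=\nabla v_t(\theta(x))$. By \eqref{eq:theta}, $\nabla u_t(x)$ is admissible at $(t,\theta(x))$, and
\[
\omega\cdot\nabla g_t(x)\ge\omega\cdot\nabla u_t(x)+\Lambda\eta|\omega|^2 .
\]
If $\omega\ne0$, the right side is positive in both cases of Lemma \ref{lem:v}(ii). If $\omega=0$, then $\Delta(\theta(x))\le h$, so $x$ lies within $C(d)h$ of $\Omega$. Since $h$ is small, $\nabla g_t(x)=\nabla u_t(x)\ne0$.

\textbf{Step 3 (The embedding).}
For $t\le-\frac32$ we have $g_t\circ\theta^{-1}=\ell\circ\theta^{-1}+\Lambda\beta v_t$. By \eqref{eq:theta} and Lemma \ref{lem:v}(iii), this function has positive derivative in the direction $e$ and maps every line parallel to $e$ onto $\R$. So $G_t=(g_t,\Pi\circ\theta)$ is a diffeomorphism onto $\R\times e^\perp\cong\R^d$, where $\Pi$ is the orthogonal projection onto $e^\perp$.

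For $t\ge-2$ let $\Psi_t$ be the flow of $-\partial_tg\,\nabla g/|\nabla g|^2$, with $\Psi_{-2}=\id$. This field is smooth by Step 2 and vanishes for large $|x|$. The diffeomorphism $G_t=G_{-2}\circ\Psi_t^{-1}$ has first component $g_t$. The two definitions of $G_t$ agree for $-2\le t\le-\frac32$, and $(t,x)\mapsto(G_t(x),t)$ is the desired embedding.
\end{proof}

We have no control of $g$ near $\Sigma$. None is needed, because over $\Sigma$ we can shift time into the past, where $g=u$.

\begin{proposition}\label{prop:mixed}
If $n\ge1$ and $(n,p)$ is $\nu$-small, then $w_{\min}(W^{n,p}_{k,q})=d+1$ for all $k$ and $q$.
\end{proposition}

\begin{proof}
It suffices to approximate a function $u$ as in Lemma \ref{lem:prep}. Let $\chi_N$ be the cut-offs of $\Sigma$, and consider the diffeomorphisms
\[
P_N(t,x)=(t-4\chi_N(x),x).
\]
Take $g$ from Lemma \ref{lem:exact} with $r=2^{-N^2-1}$. For $(t,x)\in\bar Q$, either $\dist(x,\Sigma)\ge r$ or $t-4\chi_N(x)\le-3$. Hence $u\circ P_N=g\circ P_N$ on $\bar Q$, and this function is narrow. By Lemma \ref{lem:cut}, $u\circ P_N\to u$ in $W^{n,p}_{k,\infty}$. Now apply Lemma \ref{lem:basic}.
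\end{proof}

\subsection{Approximation in energy norms}

In this subsection $n\ge1$ and $(n,p)$ is $\kappa$-small. Hence $2\le\kappa<d$. We work on the sphere $M=\mathbb S^D$. A Morse function is \emph{excellent} if its critical points have distinct values. It is \emph{ordered} if critical points of smaller index have smaller values. We use four classical facts.

\begin{enumerate}
\item[(M1)] Excellent functions are dense in $C^\infty(M)$. If $f_0$ and $f_1$ are joined by a path of excellent functions, then $f_1=\vartheta\circ f_0\circ\Phi$ for diffeomorphisms $\vartheta$ of $\R$ and $\Phi$ of $M$ \cite[Chapter I]{Ce}.
\item[(M2)] A generic path consists of excellent functions, except that it passes through finitely many \emph{walls}. A wall is a function that fails to be excellent for just one reason: either two critical values coincide, or there is one critical point with normal form $\mathrm{const}+\xi_1^3-|\xi'|^2+|y|^2$. In a suitable neighbourhood of a wall, the excellent functions form two path components, its \emph{sides}. They are distinguished by the order of the two values, or by the number of critical points \cite[Chapter I]{Ce}.
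\item[(M3)] Any two ordered excellent functions are joined by a generic path whose excellent members are ordered; see \cite[Chapter V]{Ce} and \cite[Theorem 1.3]{La}.
\item[(M4)] If the upper of two consecutive critical values of an excellent function has the smaller index, then it can be lowered monotonically past the other one, along a path of Morse functions that fixes all remaining critical values \cite[Theorems 4.1 and 4.4]{Mi}.
\end{enumerate}

Let $\mathcal C$ be the set of $f\in C^\infty(M)$ such that $\vartheta\circ f\circ\iota$ is an $E^{n,p}$ limit of narrow functions for every $\vartheta\in C^\infty(\R)$ and every embedding $\iota:\R^D\to M$. This set is closed in $C^\infty(M)$. It is invariant under composition with diffeomorphisms on either side, in particular under $f\mapsto-f$.

\begin{lemma}\label{lem:lowering}
Let $f\in C^\infty(M)$ have the form $a(\xi)+|y|^2$ in a chart $\{|\xi|,|y|<2r\}$ with $\dim y\ge\kappa$. Let $\psi(\xi)\ge0$ be smooth with compact support in $\{|\xi|<2r\}$. Let $\zeta(y)$ be smooth, radial and nonincreasing, equal to $1$ near $0$ and to $0$ for $|y|\ge r$. If $f-\psi\zeta\in\mathcal C$, then $f\in\mathcal C$.
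\end{lemma}

\begin{proof}
For every $\chi$ with the properties of $\zeta$ we have
\begin{equation}\label{eq:Theta}
f-\psi\chi=a-\psi+|\Theta_\chi|^2,\qquad
\Theta_\chi(\xi,y)=y\sqrt{1+\psi(\xi)\frac{1-\chi(y)}{|y|^2}} .
\end{equation}
For fixed $\xi$, the map $\Theta_\chi$ is a radial diffeomorphism. It does not depend on $\chi$ where $|y|\ge r$ or $\psi=0$. Therefore $f-\psi\chi$ and $f-\psi\zeta$ differ by a diffeomorphism of $M$. In particular $f-\psi\chi_N\in\mathcal C$ for large $N$, where $\chi_N$ are the cut-offs of $\{0\}$.

Fix $\vartheta$ and $\iota$. Almost every linear function restricts to a Morse function on a given submanifold of $\R^D$. So after composing $\iota$ with an arbitrarily small rotation, $t$ is a Morse function on $\iota^{-1}\{y=0\}$. Lemmas \ref{lem:cut} and \ref{lem:tube} then give $\vartheta\circ(f-\psi\chi_N)\circ\iota\to\vartheta\circ f\circ\iota$ in $E^{n,p}$. Finally let the rotation tend to the identity.
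\end{proof}

\begin{proposition}\label{prop:energy}
If $n\ge1$ and $(n,p)$ is $\kappa$-small, then $w_{\min}(E^{n,p})=d+1$.
\end{proposition}

\begin{proof}
Every smooth function on $\bar Q$ has the form $f\circ\iota$. By Lemma \ref{lem:basic} and (M1), it suffices to show that $\mathcal C$ contains all excellent functions.

\textbf{Step 1 (The height function $H$ lies in $\mathcal C$).}
Fix $\vartheta$ and $\iota$. If the north pole equals $\iota(t_0,x_0)$ with $(t_0,x_0)\in\bar Q$, compose $\iota$ with $(t,x)\mapsto(t+2\chi_N(x),x)$, using the cut-offs of $\{x_0\}$. By Lemma \ref{lem:cut}, we may thus assume that $\iota(\bar Q)$ misses the north pole.

Stereographic projection now gives $\vartheta\circ H\circ\iota=\tilde\vartheta(\xi^2+|y|^2)$, where $\tilde\vartheta\in C^\infty(\R)$ and $(\xi,y)$ embeds a neighbourhood of $\bar Q$ into $\R\times\R^d$. Take $\psi=\xi^2-\xi+1>0$ and the cut-offs $\chi_N$ of $\{0\}$. As in \eqref{eq:Theta},
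\[
\xi^2+|y|^2-\psi\chi_N=\xi-1+|\Theta_{\chi_N}|^2 .
\]
This function and $\Theta_{\chi_N}$ together form an embedding. So $\tilde\vartheta(\xi^2+|y|^2-\psi\chi_N)$ is narrow. It converges to $\vartheta\circ H\circ\iota$ by Lemmas \ref{lem:cut} and \ref{lem:tube}, because $d>\kappa$.

In the next two steps $f$ is a wall and $\epsilon>0$ is small. We take a small chart in normal form around one critical point, and $\zeta$ as in Lemma \ref{lem:lowering}. The function $\beta$ equals $1$ on this chart and is supported in a slightly larger one.

\textbf{Step 2 (Crossing values).}
Let $f(P)=f(P')$ for two critical points with $\ind P\le\ind P'$. We claim that if $\mathcal C$ contains the side on which $P$ is lower than $P'$, then it contains the other side.

Suppose first that $\ind P\le D-\kappa$. Near $P$ we have $f=f(P)-|\xi|^2+|y|^2$ with $\dim y\ge\kappa$. Choose $\psi\ge0$ equal to $2$ near $0$, and put
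\[
f^+=f+\epsilon\beta,\qquad f^-=f^+-\epsilon\psi\zeta .
\]
Then $f^-$ lies on the first side and $f^+$ on the second. Lemma \ref{lem:lowering} and (M1) prove the claim. If $\ind P>D-\kappa$, then $\ind P'\ge\kappa$, and the same argument applies to $-f$ at $P'$.

\textbf{Step 3 (Births and deaths).}
Let $f=\mathrm{const}+\xi_1^3-|\xi'|^2+|y|^2$ near a point. Since $\dim\xi'+\dim y=d$, we may assume that $\dim y\ge\kappa$, replacing $f$ by $-f$ if necessary. For either sign $s=\pm1$ choose $\psi(\xi)\ge0$ equal to $1+2s\xi_1$ near $0$, and put
\[
f^+=f+s\epsilon\xi_1\beta,\qquad f^-=f^+-\epsilon\psi\zeta .
\]
Near the point, $f^-=f-\epsilon-s\epsilon\xi_1$. So $f^+$ and $f^-$ lie on opposite sides, and changing $s$ exchanges the sides. By Lemma \ref{lem:lowering} and (M1), if $\mathcal C$ contains one side, then it contains both.

\textbf{Step 4 (Conclusion).}
Let $f$ be excellent. Repeated use of (M4) deforms it into an ordered excellent function $\tilde f$. Join $H$ to $\tilde f$ by (M3); on this path only values of equal index cross. Then follow the first deformation backwards to $f$. On the combined path, a critical value rises past another one only if its index is at most that of the other. By Steps 1--3 and (M1), $f\in\mathcal C$.
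\end{proof}

\subsection{The minimal width}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $n,k\in\mathbb N_0$ and $1\le p,q\le\infty$, and put $w=w_{\min}(W^{n,p}_{k,q})$. Then $w\in\{d+1,d+2\}$, and the following hold.
\begin{enumerate}[(i)]
\item If $W^{n,p}_{k,q}(I,(0,1)^{\lceil d/2\rceil})\subset L^\infty$, then $w=d+2$.
\item If $d\ge2$ and $W^{n,p}_{k,q}(I,(0,1)^{\lfloor d/2\rfloor})\not\subset L^\infty$, then $w=d+1$.
\item If $d$ is even, or $d=1$, or $nk=0$, then the condition in (i) is also necessary for $w=d+2$.
\item For every $d$, $w_{\min}(E^{n,p})$ equals $d+2$ if $W^{n,p}((0,1)^{\lceil d/2\rceil})\subset L^\infty$, and $d+1$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{lem:basic}, and (i) is Lemma \ref{lem:lower}. If $(B_j)$ fails, then either Lemma \ref{lem:easy} applies, or $n\ge1$ and $(n,p)$ is $j$-small. For $j=\nu$, Proposition \ref{prop:mixed} covers the second case. This proves (ii), and hence (iii) for even $d$.

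For $j=\kappa$, the second case forces $d\ge3$. So it remains in (iii) to consider $k=0$. There Proposition \ref{prop:energy} applies, because the norm of $E^{n,p}$ dominates that of $W^{n,p}_{0,\infty}$. The same comparison and Lemma \ref{lem:lower} give the lower bound in (iv). The upper bound in (iv) is Proposition \ref{prop:energy} for $n\ge1$ and Lemma \ref{lem:easy} for $n=0$.
\end{proof}

\begin{remark}
Let $n,k\ge1$ and $p<\infty$, and let $j$ be the least integer for which $(n,p)$ is $j$-small. Then $w=d+2$ for $d\le2j-2$, and $w=d+1$ for $d\ge2j$. We do not know $w$ for $d=2j-1$, and this is the only case left open. There the spaces in Lemma \ref{lem:sites}(ii) would be hyperplanes, which a moving gradient cannot in general avoid.
\end{remark}

\begin{remark}
Lemma \ref{lem:link} uses only that $\rho_3$ is continuous and nondecreasing. Lemma \ref{lem:emb} uses only the expansion $c_s(a)=a+sa^2+O(s^2)$ from \eqref{eq:cs}. Hence Theorem \ref{thm:main} holds for every continuous nondecreasing activation $\rho$ that is smooth near a point where $\rho'\rho''\ne0$, for instance ReQU, $\tanh$ and softplus.
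\end{remark}

\appendix
\section{Proofs for Section \ref{sec:norms}}\label{app}

\subsection{Proof of Lemma \ref{lem:cut}}
Let $G_N=\Xi(z,\chi_N(y(z)))-\Xi(z,0)$. It vanishes unless $z\in L$ and $\dist(y,S)\le2^{-N}$. On the shell $2^{-i-1}\le\dist(y,S)\le2^{-i}$, $N\le i\le N^2$, only $\zeta_i$ has nonzero derivatives. Since $iT_N\ge1$, the chain rule gives there
\[
|\partial_z^\gamma G_N|\le C+\frac{C\,2^{in}}{iT_N},\qquad|\gamma|\le n .
\]
Outside these shells the bound is $C$. Hence
\[
\|G_N\|_{E^{n,p}}^p\le C\mu(2^{-N})+\frac C{T_N^p}\sum_{i=N}^{N^2}i^{-p}\,2^{inp}\mu(2^{-i}).
\]
By \eqref{eq:mu}, the sum is bounded if $np<j$. It is also bounded if $np=j\ge3$, because then $p>1$. In the remaining case $np=j=2$ we have $p=2$, and the sum is $O(T_N)$. Since $T_N\to\infty$, the first claim follows. If $y$ does not depend on $t$, apply it to each $\partial_t^l\Xi$ with $l\le k$. \qed

\subsection{Proof of Lemma \ref{lem:tube}}
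By compactness it suffices to work near one point of $\{y=0\}$. If the restriction of $t$ to $\{y=0\}$ is regular there, then $(t,y)$ is part of a coordinate system. The slices then have measure $O(r^c)$.

Otherwise we may assume that $\partial t/\partial y_1\ne0$, so that $(t,\xi,y_2,\dots,y_c)$ are coordinates. On the slice $\{t=t_0\}$, the condition $|y|\le r$ implies $|t(\xi,0)-t_0|\le Cr$. So the measure in question is at most
\[
Cr^{c-1}\,\big|\{\xi:|t(\xi,0)-t_0|\le Cr\}\big|,
\]
where $\xi$ ranges over a bounded neighbourhood. This suffices if $c>\kappa$.

If $c=\kappa$, then $m=\dim\xi\ge\kappa$. By the Morse lemma we may take $t(\xi,0)$ to be a constant plus a nondegenerate quadratic form. The image of Lebesgue measure on a ball under such a form has bounded density if $m\ge3$, and a density with at most a logarithmic singularity if $m=2$. So the last factor is $O(r)$ or $O(r\log(1/r))$, respectively, uniformly in $t_0$. \qed

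\end{document}
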